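\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,numbers]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{Topological Bounds on Portfolio Quality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pav's Cram\'er--Rao bound limits the expected signal-noise ratio of a
portfolio estimated in a linear model with $p$ parameters. We bound what can
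be gained from a nonlinear model. The noise is Gaussian. The model is any
compact set of expected returns, possibly functions of observable features,
which is closed under change of sign and on which the maximal signal-noise
ratio is constant. Suppose its Krasnoselskii genus is at least $p\ge2$, as
holds for every odd continuous image of the sphere $\Sp^{p-1}$. Then no
estimator can guarantee, over the model, more than $\cosh(1/2)<1.128$ times
Pav's bound. Neither smoothness nor unbiasedness is assumed. In the absence of
features, the factor drops to one when squared signal-noise ratios are summed
over an expanding window. The same inequality bounds cumulative mean-variance
utility, and in that form the linear model with known covariance attains it up
to an additive term independent of $p$ and of the sample size. The genus
cannot be replaced by the rank of a derivative. The proofs rest on a
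topological fact: a random walk with $(p-1)$-dimensional Gaussian steps can be
steered from the origin to end arbitrarily close, in mean square, to any such
model.
\end{abstract}

\section{Introduction}

Consider $p$ assets whose returns are Gaussian with mean $\mu$ and covariance
$\Sigma$. The largest signal-noise ratio available in this market is
$\zeta=\sqrt{\mu^\top\Sigma^{-1}\mu}$, and a manager who must learn the market
from $n$ observations earns less. Under two independence assumptions on the
estimator, Pav bounded the expected signal-noise ratio by
\begin{equation}\label{eq:pav}
B_n=\frac{\sqrt n\,\zeta^2}{\sqrt{p-1+n\zeta^2}},
\end{equation}
and extended the bound to strategies linear in some observed features.
\cite{pav} Later work includes the exact distribution of the out-of-sample
Sharpe ratio of the Markowitz portfolio, and the limits on learning many weak
alphas. \cite{kwz,dnx}

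Many trading rules are not linear in their parameters. Signals are clipped,
thresholded, or passed through a network. Pav asked for a version of
\eqref{eq:pav} for general parametrized schemes, and suggested that the degrees
of freedom might be the rank of a derivative. He also asked whether the bound
holds approximately for nonlinear functions of the features, and whether the
assumptions on the estimator can be relaxed. \cite[Sections 5 and 7.1]{pav}

The standard tools give incomplete answers. Cram\'er--Rao bounds on manifolds
need derivatives and a condition on the bias. \cite{hendriks} Expansions of the
minimax redundancy have sharp constants, but concern a fixed smooth model as
$n\to\infty$, whereas $n\zeta^2$ is often smaller than $p$ in finance.
\cite{cb} Metric entropy bounds, such as Mourtada's characterization of the
redundancy of an arbitrary Gaussian model, hold in finite samples. They lose
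constant factors, however, and the entropy must be computed for each model.
\cite{yb,mourtada}

Here the degrees of freedom are taken to be a topological invariant of the
model, its genus. The model is assumed compact, closed under change of sign,
and of genus at least $p\ge2$, with Gaussian noise and fixed $\zeta$. Let $V_n$
be the largest expected signal-noise ratio that any estimator can guarantee
over the model. We prove that
\[
V_n\le\cosh(1/2)\,B_n
\qquad\text{and}\qquad
\sum_{k=0}^{n-1}V_k^2\le\int_0^nB_t^2\,dt .
\]
The first inequality allows any distribution of the features. The second is
stated here without features, and holds with an explicit correction under a
moment condition when they are present. Thus a nonlinear model can improve on
\eqref{eq:pav} by less than $13\%$ at a given sample size, and, without
features, not at all in this cumulative sense. We do not know whether the
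factor $\cosh(1/2)$ can be removed from the first inequality.

The principle that a linear sphere is the smallest set of its topological size
is familiar from nonlinear widths and from Gromov's waist inequality.
\cite{dhm,gromov,vershynin} Those results concern approximation error and the
volume of neighborhoods. To bound estimation error we construct a prior on the
model, from the endpoint of a controlled random walk. The control problem is a
discrete form of the representation, due to Soner and Touzi, of mean curvature
flow in higher codimension; Larsson and Ruf study a related problem.
\cite{as,st,lr} The idea of following a min-max value along such a flow appears
in the work of Colding and Minicozzi. \cite{cm} The passage from mutual
information to Bayes risk is the usual rate-distortion argument. \cite{ct,nb}

\section{Portfolio signal-noise ratio in a nonlinear model}

In period $i$ the manager sees a vector of features $f_i$, and afterwards the
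returns $x_i$ of $N$ assets.

\begin{assumption}[Normal Returns]\label{as:normal}
The features are i.i.d., and $x_i=\mu(f_i)+\Sigma^{1/2}z_i$, where $\Sigma$ is
positive definite and the $z_i$ are independent standard Gaussian vectors,
independent of the features.
\end{assumption}

Let $H$ be the Hilbert space of square integrable $\R^N$-valued functions of
the features, with $\ip{u}{v}=\E[u(f)^\top v(f)]$. When $f$ is constant we say
there are \emph{no features}, and then $H=\R^N$. A strategy $w\in H$ holds the
portfolio $w(f)$. Following \cite[Section 5.1]{pav}, its signal-noise ratio is
\[
q(w)=\frac{\E[w(f)^\top\mu(f)]}{\sqrt{\E[w(f)^\top\Sigma w(f)]}},
\qquad q(0)=0 .
\]
Write $\Sigma^{-1/2}\mu=\zeta u$ with $\|u\|=1$ and $\zeta>0$. Then
$q(w)=\zeta\ip{\hat u}{u}$, where $\hat u$ is the unit vector along
$\Sigma^{1/2}w$. We fix $\Sigma$ and $\zeta$, and identify a market with its
direction $u$. A \emph{model} is a set $K$ of unit vectors in $H$. A family of
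trading schemes determines a model, namely the set of markets in which one of
the schemes is optimal.

The \emph{genus} of a set $K=-K$, in the sense of Krasnoselskii, is the least
$k$ for which there is an odd continuous map from $K$ to the unit sphere
$\Sp^{k-1}\subset\R^k$. The empty set has genus $0$. Genus cannot decrease on
passing to a superset or to an odd continuous image. By the Borsuk--Ulam
theorem the \emph{linear model} $\Sp^{p-1}$ has genus $p$.

\begin{assumption}[Topological Degrees of Freedom]\label{as:genus}
The model $K$ is a compact subset of the unit sphere of $H$, satisfies $K=-K$,
and has genus at least $p\ge2$.
\end{assumption}

This holds whenever $K=\{u_\theta:\theta\in\Sp^{p-1}\}$, with
$\theta\mapsto u_\theta$ continuous and $u_{-\theta}=-u_\theta$. That is, it
suffices that reversing the parameters reverses the trade. Throughout we write
\[
d=p-1 .
\]

An estimator $\hat w$ is a measurable, possibly randomized, $H$-valued function
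of the sample $D_n=(f_i,x_i)_{i\le n}$. It may use knowledge of $\Sigma$,
$\zeta$, $K$ and the law of $f$, and it may return a strategy outside the
family. The guaranteed signal-noise ratio is
\[
V_n=\sup_{\hat w}\,\inf_{u\in K}\E_u\,q(\hat w)\ \ge 0 .
\]
Suppose the market $U$ is drawn at random from $K$, and put
$\err_n=\E\|U-\E[U\mid D_n]\|^2$. Then $\E\|\E[U\mid D_n]\|^2=1-\err_n$, so the
Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:bayes}
V_n^2\le\zeta^2(1-\err_n).
\end{equation}
The task is to find a good law for $U$, knowing only the genus of $K$.

\subsection{A random walk onto the model}

A \emph{$d$-walk} with $m$ steps, in a finite dimensional Euclidean space, is a
sequence
\[
M_0=0,\qquad M_{j+1}=M_j+\xi_j,\qquad \xi_j=\sqrt{\delta/d}\;\Pi_jZ_j,
\qquad\delta=1/m .
\]
Here the $Z_j$ are independent standard Gaussian vectors, and $\Pi_j$ is an
orthogonal projection of rank $d$ which is a Borel function of $M_j$. Let
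$\F_j=\sigma(M_0,\dots,M_j)$, and write $M$ for the whole path. The walk is a
martingale with $\E\|\xi_j\|^2=\delta$, so $\E\|M_m\|^2=1$.

We will choose the projections so that the walk ends near $K$. The topology
enters through the following maximum principle. Its first step is a finite
dimensional case of the classical Morse index estimates for min-max values.
\cite{ls}

\begin{lemma}\label{lem:max}
Let $K=-K$ be a compact subset of $\Sp=\Sp^{L-1}$ with genus greater than
$d\ge1$. Let $F(t,y)$ be smooth on a neighborhood of $[0,1]\times\R^L$ and even
in $y$. Suppose that on $[0,1]\times\R^L$
\begin{equation}\label{eq:sub}
\partial_tF+\frac1{2d}\tr(\Pi\nabla^2F)\ge0
\end{equation}
for every orthogonal projection $\Pi$ of rank $d$. Then
$F(0,0)\le\max_{u\in K}F(1,u)$.
\end{lemma}

\begin{proof}
For an even continuous function $\psi$ on $\Sp$, define
\[
c(\psi)=\inf\{\ell:\ \{\psi\le\ell\}\text{ has genus greater than }d\}.
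\]
Then $\min_\Sp\psi\le c(\psi)\le\max_K\psi$, and $c$ is $1$-Lipschitz for the
uniform norm.

\emph{Step 1. If $\psi$ is an even Morse function, it has a critical point of
index at least $d$ at the level $c=c(\psi)$.}
Suppose not. For small $r>0$, the set $\{\psi\le c+r\}$ deformation retracts
onto $\{\psi\le c-r\}$ with one cell attached for each critical point at level
$c$, the dimension of the cell being the index. \cite[Section 3]{milnor}
Apply this on projective space and lift to $\Sp$. The retraction is then odd,
and the cells come in antipodal pairs. There is an odd map
$\{\psi\le c-r\}\to\Sp^{d-1}$. The cells have dimension at most $d-1$, and
$\Sp^{d-1}$ is $(d-2)$-connected, so this map extends over one cell of each
pair. Extend it to the other by oddness. Composing with the retraction gives an
odd map $\{\psi\le c+r\}\to\Sp^{d-1}$, contrary to the definition of $c$.

\emph{Step 2. A generic family.}
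Fix $a\in(0,1)$ and $\epsilon>0$. For a symmetric matrix $Q$ put
\[
\Psi(t,u)=F(t,\sqrt t\,u)+u^\top Qu,\qquad t\in[a,1],\ u\in\Sp .
\]
The spherical gradient of the last term is $2(\Id-uu^\top)Qu$, which ranges
over all of $u^\perp$ as $Q$ varies. By the parametric transversality theorem,
for each $t$ the function $\Psi(t,\cdot)$ is Morse for almost every $Q$. The
exceptional set of pairs $(t,Q)$ is closed. By Fubini's theorem we may
therefore fix $Q$, of operator norm at most $\epsilon$, so that
$\Psi(t,\cdot)$ is Morse for almost every $t$.

For a unit vector $h\perp u$, differentiate twice along
$u\cos\alpha+h\sin\alpha$. The spherical Hessian of $\Psi(t,\cdot)$ in the
direction $h$ is
\[
t\,h^\top\nabla^2F\,h-\sqrt t\,u^\top\nabla F+2h^\top Qh-2u^\top Qu,
\]
with the derivatives of $F$ taken at $(t,\sqrt t\,u)$. At a critical point of
index at least $d$, this is negative on a $d$-dimensional tangent subspace.
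Let $\Pi$ project onto that subspace, and sum over an orthonormal basis of it:
\[
t\tr(\Pi\nabla^2F)\le d\sqrt t\,u^\top\nabla F+4d\epsilon .
\]
By \eqref{eq:sub}, at every such critical point
\begin{equation}\label{eq:speed}
\partial_t\Psi=\partial_tF+\frac{u^\top\nabla F}{2\sqrt t}
\ge\partial_tF+\frac{\tr(\Pi\nabla^2F)}{2d}-\frac{2\epsilon}{t}
\ge-\frac{2\epsilon}{a}.
\end{equation}

\emph{Step 3. The min-max value is almost nondecreasing.}
The function $c(t)=c(\Psi(t,\cdot))$ is Lipschitz. Take $t\in(a,1)$ at which it
is differentiable and $\Psi(t,\cdot)$ is Morse. By the implicit function
theorem and compactness, $\Psi(t',\cdot)$ is Morse for $t'$ near $t$, and its
critical points form finitely many smooth branches, each of constant index. By
Step 1, one branch $u(\cdot)$ of index at least $d$ satisfies
$c(t_i)=\Psi(t_i,u(t_i))$ along a sequence $t_i\downarrow t$, and by continuity
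at $t$ as well. Since $u(t)$ is critical, \eqref{eq:speed} gives
$c'(t)=\partial_t\Psi(t,u(t))\ge-2\epsilon/a$. This holds for almost every $t$,
so
\[
\max_{u\in K}F(1,u)+\epsilon\ \ge\ c(1)\ \ge\ c(a)-\frac{2\epsilon}a
\ \ge\ \min_{u\in\Sp}F(a,\sqrt a\,u)-\epsilon-\frac{2\epsilon}a .
\]
Let $\epsilon\to0$, and then $a\to0$.
\end{proof}

\begin{theorem}\label{thm:walk}
Let $K$ satisfy Assumption~\ref{as:genus}, and let $\epsilon>0$. There is a
finite set $A\subset K$, with span $H_0$, such that the following holds
whenever $m$ is a sufficiently large power of two. There are a $d$-walk in
$H_0$ with $m$ steps, and an $A$-valued Borel function $U$ of $M_m$, with
\[
\E\|U-M_m\|^2\le\epsilon .
\]
\end{theorem}

\begin{proof}
Let $\eta=\min(\epsilon/6,1/2)$, let $A$ be a finite $\eta$-net of $K$, and let
$P$ be the orthogonal projection onto $H_0$. For $u\in K$ we have
$\|Pu\|\ge1-\eta$. Hence $K'=\{Pu/\|Pu\|:u\in K\}$ is an odd continuous image
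of $K$, and has genus greater than $d$. In particular $\dim H_0>d$. Each point
of $K'$ lies within $2\eta$ of $A$. Let $\phi(y)$ be the distance from
$y\in H_0$ to $K'$.

For an even $1$-Lipschitz function $\psi$ on $H_0$, define
\[
G_r^\Pi\psi(y)=\E\,\psi\bigl(y+\sqrt{r/d}\;\Pi Z\bigr),
\qquad T_r\psi=\min_\Pi G_r^\Pi\psi,
\]
where $Z$ is standard Gaussian and $\Pi$ ranges over the orthogonal projections
of rank $d$. These operators are monotone and preserve the class of even
$1$-Lipschitz functions. The minimum is that of a jointly continuous function
over a compact set, so a minimizer can be chosen as a Borel function of $y$.
Thus $T_\delta^k\psi(y)$ is the expected value of $\psi$ after $k$ suitably
steered steps from $y$. It follows that
\begin{equation}\label{eq:T}
|T_\delta^k\psi-\psi|\le\sqrt{k\delta},\qquad
T_\delta^k\psi\le(G_\delta^\Pi)^k\psi=G_{k\delta}^\Pi\psi .
\end{equation}
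In particular $T_{\delta/2}^2\psi\le T_\delta\psi$. For dyadic $r\ge0$ we can
therefore define the decreasing limit
\[
\phi_r=\lim_{j\to\infty}T_{2^{-j}}^{\,r2^j}\phi\ \ge0 .
\]
It is even and $1$-Lipschitz, and \eqref{eq:T} gives
\begin{equation}\label{eq:phi}
|\phi_{r+r'}-\phi_r|\le\sqrt{r'},\qquad
\phi_{r+r'}\le G_{r'}^\Pi\phi_r .
\end{equation}
Extend $\phi_r$ to all $r\ge0$ by continuity. The inequalities \eqref{eq:phi}
persist.

Let $\chi(\sigma,y')$ be a smooth probability density, even in $y'$, with
compact support in $\{0<\sigma<\kappa^2,\ \|y'\|<\kappa\}$, and put
\[
F(t,y)=\iint\phi_{1-t+\sigma}(y-y')\,\chi(\sigma,y')\,d\sigma\,dy' .
\]
This function is smooth on a neighborhood of $[0,1]\times H_0$, even in $y$,
and within $2\kappa$ of $\phi_{1-t}(y)$ for $t\le1$. Its spatial derivatives of
positive order are bounded. By \eqref{eq:phi},
$F(t-r,\cdot)\le G_r^\Pi F(t,\cdot)$, and differentiating at $r=0$ gives
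\eqref{eq:sub}. Since $\phi_0$ vanishes on $K'$, Lemma~\ref{lem:max} yields
$\phi_1(0)\le4\kappa$. As $\kappa>0$ was arbitrary, $\phi_1(0)=0$.

Consequently $T_{1/m}^m\phi(0)\le\eta$ for every large power of two $m$. That
is, some $d$-walk has $\E\phi(M_m)\le\eta$. Let $U$ be the point of $A$ nearest
to $M_m$, with ties broken in a fixed order. Then $\E\|U-M_m\|\le3\eta$. Since
$\|U\|^2=1=\E\|M_m\|^2$,
\[
\E\|U-M_m\|^2=2\,\E\ip{U}{U-M_m}\le6\eta\le\epsilon. \qedhere
\]
\end{proof}

\subsection{Information carried by the walk}

If the projections were constant, $M_m$ would be a Gaussian vector in $d$
dimensions. The next lemma shows that two information inequalities for that
vector remain true under any steering. We write $I$ for mutual information,
with natural logarithms.

\begin{lemma}\label{lem:info}
Let $M$ be a $d$-walk with $m$ steps.
\begin{enumerate}
\item[(a)] Let $0\le k<m$ and $\tau=1-k/m$. For any random element $D$,
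\[
\E\bigl\|M_m-\E[M_m\mid D,\F_k]\bigr\|^2
\ge\tau\exp\Bigl(-\frac2d\,I(M;D\mid\F_k)\Bigr).
\]
\item[(b)] Let $v>0$. If a random vector $Y$ has $\E[Y\mid M]=M_m$ and
$\Cov(Y\mid M)\preceq v\,\Id$, then
\[
I(M;Y)\ge\frac d2\log\Bigl(1+\frac1{dv}\Bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $R$ be a random vector determined by $D$ and $\F_j$, with
$r=\E\|R\|^2\in(0,\infty)$, and let $c=\E\ip R{\xi_j}$. We claim that
\begin{equation}\label{eq:step}
I(\xi_j;D\mid\F_j)\ge\frac d2\log\frac r{r-c^2/\delta}.
\end{equation}
Express $\xi_j$ in an $\F_j$-measurable orthonormal basis of the range of
$\Pi_j$. Given $\F_j$, its differential entropy is
$\frac d2\log(2\pi e\delta/d)$. The estimate $(c/r)\Pi_jR$ of $\xi_j$ has mean
squared error at most $\E\|\xi_j-(c/r)R\|^2=\delta-c^2/r$. The Gaussian law
maximizes entropy for a given second moment, so the entropy of $\xi_j$ given
$D$ and $\F_j$ is at most $\frac d2\log(2\pi e(\delta-c^2/r)/d)$. Subtracting
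proves \eqref{eq:step}.

For (a), let $Y=\E[M_m-M_k\mid D,\F_k]$ and $\gamma=\E\|Y\|^2$. The error to be
bounded equals $\tau-\gamma$. We may assume that $\gamma>0$ and that the
information is finite. Define
\[
c_j=\E\ip Y{\xi_j},\qquad
R_j=Y-\sum_{i=k}^{j-1}\frac{c_i}\delta\,\xi_i,\qquad r_j=\E\|R_j\|^2 .
\]
The steps are orthogonal in $L^2$, so $\E\ip{R_j}{\xi_j}=c_j$ and
$r_{j+1}=r_j-c_j^2/\delta$. By \eqref{eq:step} and induction, every $r_j$ is
positive. Also $r_k=\gamma=\sum_{j=k}^{m-1}c_j$, so the Cauchy--Schwarz
inequality gives $r_m\le\gamma-\gamma^2/\tau$. By the chain rule and
\eqref{eq:step},
\[
I(M;D\mid\F_k)\ge\frac d2\sum_{j=k}^{m-1}\log\frac{r_j}{r_{j+1}}
=\frac d2\log\frac{r_k}{r_m}\ge\frac d2\log\frac\tau{\tau-\gamma}.
\]

For (b), use \eqref{eq:step} with $D=Y$ and $R=\Pi_j(Y-M_j)$. Here $c=\delta$,
and
\[
r=\E\|\Pi_j(M_m-M_j)\|^2+\E\|\Pi_j(Y-M_m)\|^2\le(m-j)\delta+dv .
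\]
Since $r\ge\delta$ and $r/(r-\delta)$ decreases in $r$, the chain rule gives
\[
I(M;Y)\ge\frac d2\sum_{j=0}^{m-1}\log\frac{(m-j)\delta+dv}{(m-j-1)\delta+dv}
=\frac d2\log\frac{1+dv}{dv}. \qedhere
\]
\end{proof}

\subsection{The bound}

Put $s=n\zeta^2/d$. Fix $\epsilon>0$ and a dyadic $\tau\in(0,1]$. Take the walk
and the market $U$ from Theorem~\ref{thm:walk}, with $m$ so large that
$k=(1-\tau)m$ is an integer. Given the walk, draw the sample $D_n$ from the
market $U$. We reveal the first $k$ steps to the manager, and bound how much
the sample says about the rest.

For $v\in H$, let $\mathbb P_v$ be the law of the sample when
$\Sigma^{-1/2}\mu=\zeta v$. Under Assumption~\ref{as:normal} the
Kullback--Leibler divergence is
\begin{equation}\label{eq:kl}
\KL(\mathbb P_u\,\|\,\mathbb P_v)=\tfrac12\,n\zeta^2\|u-v\|^2 .
\end{equation}
Mutual information is at most the average divergence from any reference law.
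Conditionally on $\F_k$ we use the reference $\mathbb P_{M_k}$, and get
\[
I(M;D_n\mid\F_k)\le\tfrac12\,n\zeta^2\,\E\|U-M_k\|^2
\le\tfrac12\,n\zeta^2(\sqrt\tau+\sqrt\epsilon)^2 .
\]
Regard $\E[U\mid D_n]$ as an estimate of $M_m$. The triangle inequality and
Lemma~\ref{lem:info}(a) give
\[
(\sqrt{\err_n}+\sqrt\epsilon)^2\ge\E\bigl\|M_m-\E[U\mid D_n]\bigr\|^2
\ge\tau\exp\bigl(-s(\sqrt\tau+\sqrt\epsilon)^2\bigr).
\]
Insert this in \eqref{eq:bayes} and let $\epsilon\to0$. The result is
$V_n^2\le\zeta^2(1-\tau e^{-s\tau})$, which extends by continuity to all
$\tau\in(0,1]$. The choice $\tau=\min(1,1/s)$ gives $V_n^2\le\zeta^2g(s)$,
where
\begin{equation}\label{eq:g}
g(s)=\begin{cases}1-e^{-s},&0\le s\le1,\\[2pt] 1-1/(es),&s\ge1.\end{cases}
\end{equation}

It remains to compare this with $B_n^2=\zeta^2s/(1+s)$. For $s\ge1$, the
inequality of arithmetic and geometric means gives
\[
g(s)\Bigl(1+\frac1s\Bigr)=\frac1e\Bigl(e-\frac1s\Bigr)\Bigl(1+\frac1s\Bigr)
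\le\frac{(e+1)^2}{4e}=\cosh^2(1/2).
\]
On $(0,1)$ the function $g(s)(1+1/s)$ has derivative
$s^{-2}\bigl(e^{-s}(1+s+s^2)-1\bigr)\ge0$, so the same bound holds there. We
have proved the following.

\begin{theorem}\label{thm:fixed}
Under Assumptions~\ref{as:normal} and~\ref{as:genus}, for every $n$,
\[
V_n\le\zeta\sqrt{g\Bigl(\frac{n\zeta^2}{p-1}\Bigr)}
\le\cosh(1/2)\,\frac{\sqrt n\,\zeta^2}{\sqrt{p-1+n\zeta^2}},
\]
with $g$ given by \eqref{eq:g}.
\end{theorem}

The ratio of the middle term to $B_n$ tends to one as $s\to0$ and as
$s\to\infty$. Since $g(s)\le es/(1+es)$, we also have $V_n\le B_{en}$. Measured
against \eqref{eq:pav}, a nonlinear model is worth at most a factor $e$ in
sample size.

The data entered the argument only through \eqref{eq:kl}. The theorem therefore
also holds for serially dependent features, provided they have a common
marginal law and are independent of the noise.

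\section{Cumulative signal-noise ratio}

Now consider a manager who refits after every observation, and holds the
strategy $\hat w_k$, built from $D_k$, in period $k+1$. Score each strategy by
its mean-variance utility,
\[
J(w)=2\,\E[w(f)^\top\mu(f)]-\E[w(f)^\top\Sigma w(f)]
=\zeta^2-\|\Sigma^{1/2}w-\zeta u\|^2 .
\]
With this normalization the best multiple of $w$ has utility $q(w)^2$. The
guaranteed cumulative utility is
\[
W_n=\sup_{\hat w_0,\dots,\hat w_{n-1}}\ \inf_{u\in K}\
\sum_{k=0}^{n-1}\E_uJ(\hat w_k).
\]
Take an estimator which nearly attains $V_k$, and scale its nonzero outputs to
have risk $V_k$. It then guarantees a utility of nearly $V_k^2$. Hence
$\sum_{k<n}V_k^2\le W_n$.

The sampling noise due to the features is measured by
\[
\beta^2=\zeta^2\sup\bigl\{\Var\bigl(h(f)^\top u(f)\bigr):
u\in K,\ h\in\operatorname{span}K,\ \|h\|=1\bigr\}.
\]
With no features, $\beta=0$. In general $\beta\le b$ if the one-period
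conditional signal-noise ratio $\zeta|u(f)|$ is almost surely at most $b$ for
every $u\in K$.

\begin{theorem}\label{thm:cum}
Under Assumptions~\ref{as:normal} and~\ref{as:genus}, if $\beta<\infty$, then
for every $n\ge1$,
\[
\sum_{k=0}^{n-1}V_k^2\le W_n\le
n\zeta^2-(p-1)\log\Bigl(1+\frac{n\zeta^2}{(1+\beta^2)(p-1)}\Bigr).
\]
When $\beta=0$, the right side equals $\int_0^nB_t^2\,dt$.
\end{theorem}

\begin{proof}
Take $H_0$, the walk and $U$ from Theorem~\ref{thm:walk}, and draw the sample
from the market $U$. The posterior mean minimizes squared error, so
$W_n\le\zeta^2\sum_{k<n}(1-\err_k)$.

The feature $f_{k+1}$ is independent of $(U,D_k)$. Given $D_k$ and $f_{k+1}$,
use as reference law for $\Sigma^{-1/2}x_{k+1}$ the Gaussian with identity
covariance and mean $\zeta\,\E[U\mid D_k](f_{k+1})$. This gives
$I(U;x_{k+1}\mid D_k,f_{k+1})\le\frac12\zeta^2\err_k$. Summing by the chain
rule,
\begin{equation}\label{eq:WI}
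W_n\le n\zeta^2-2I(U;D_n).
\end{equation}

Define a statistic $Y_0\in H_0$ by
\[
\ip{Y_0}h=\frac1{n\zeta}\sum_{i=1}^nh(f_i)^\top\Sigma^{-1/2}x_i,
\qquad h\in H_0 .
\]
Given the walk, for a unit vector $h$ this has mean $\ip Uh$ and variance at
most $v=(1+\beta^2)/(n\zeta^2)$. Let $Y_1=M_m-U+\epsilon^{1/4}Z$, where $Z$ is
an independent standard Gaussian vector in $H_0$. Then $Y_0+Y_1$ has
conditional mean $M_m$, and conditional covariance at most
$(v+\sqrt\epsilon)\,\Id$. With the law of $\epsilon^{1/4}Z$ as reference,
\[
I(M;Y_1)\le\frac{\E\|M_m-U\|^2}{2\sqrt\epsilon}\le\frac{\sqrt\epsilon}2 .
\]
The vectors $Y_0$ and $Y_1$ are independent given $M$, and the sample depends
on $M$ only through $U$. By Lemma~\ref{lem:info}(b) and data processing,
\begin{equation}\label{eq:cap}
\begin{split}
\frac d2\log\Bigl(1+\frac1{d(v+\sqrt\epsilon)}\Bigr)
&\le I(M;Y_0+Y_1)\\
&\le I(M;Y_0)+I(M;Y_1)\le I(U;D_n)+\frac{\sqrt\epsilon}2 .
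\end{split}
\end{equation}
Combine this with \eqref{eq:WI} and let $\epsilon\to0$. The last assertion
follows by integrating $B_t^2=\zeta^2-d\zeta^2/(d+t\zeta^2)$.
\end{proof}

The logarithm in the theorem is Shannon's formula for $p-1$ Gaussian channels.
Taking no features and $n=1$ in \eqref{eq:cap} gives a statement which makes no
reference to portfolios.

\begin{corollary}\label{cor:cap}
Let $K=-K$ be a compact subset of $\Sp^{N-1}$ of genus at least $p\ge2$, and
let $Z$ be standard Gaussian in $\R^N$. For every $t>0$,
\[
\sup_U I(U;\sqrt t\,U+Z)\ge\frac{p-1}2\log\Bigl(1+\frac t{p-1}\Bigr),
\]
where $U$ ranges over $K$-valued random vectors independent of $Z$.
\end{corollary}

\section{Tightness}

Throughout this section Assumption~\ref{as:normal} holds and there are no
features. As before, the estimator may use $\Sigma$ and $\zeta$.

\subsection{The linear model}

Standard calculations show that the linear model nearly attains our bounds.

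\begin{theorem}\label{thm:linear}
For $K=\Sp^{p-1}$, $p\ge2$, and $n\ge1$,
\[
V_n\ge\frac{\sqrt n\,\zeta^2}{\sqrt{p+2+n\zeta^2}},\qquad
W_n\ge\int_0^nB_t^2\,dt-\log(2e)-\zeta^2 .
\]
\end{theorem}

\begin{proof}
With $t=n\zeta^2$, the sample reduces to $Y=\sqrt t\,u+Z$ in $\R^p$. We use the
identity $\E[Y\psi(|Y|^2)]=\sqrt t\,u\,\E\psi(\chi^2_{p+2}(t))$, where
$\chi^2_{p+2}(t)$ is noncentral chi-square with mean $p+2+t$. \cite{jb} For
$\hat u=Y/|Y|$, the identity and Jensen's inequality give
$\E\ip{\hat u}u\ge\sqrt{t/(p+2+t)}$. This is the first claim.

Now let $U$ be uniform on $\Sp^{p-1}$, let $Y=\sqrt t\,U+Z$, and let
$\err(t)=\E|U-\E[U\mid Y]|^2$. The function $\err$ is nonincreasing, with
values in $[0,1]$. By symmetry the posterior mean has the same risk at every
$u$. Therefore
\[
W_n\ge\zeta^2\sum_{k<n}\bigl(1-\err(k\zeta^2)\bigr)
\ge t-\zeta^2-\int_0^t\err(r)\,dr .
\]
The integral equals $2I(U;Y)$, by the identity of Guo, Shamai and Verd\'u.
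\cite{gsv} Since $Y$ is spherically symmetric, its differential entropy is
\[
h(Y)=h(|Y|)+\log|\Sp^{p-1}|+(p-1)\,\E\log|Y| .
\]
The law of $|Y|$ given $U$ does not depend on $U$, so the Gaussian Poincar\'e
inequality gives $\Var|Y|\le1$. Thus $h(|Y|)\le\frac12\log(2\pi e)$. Also
$\E\log|Y|\le\frac12\log(p+t)$. Finally, Stirling's bound
$\Gamma(x)\ge\sqrt{2\pi}\,x^{x-1/2}e^{-x}$ shows that the area of the sphere
satisfies $|\Sp^{p-1}|\le\sqrt{2e}\,(2\pi e/p)^{(p-1)/2}$. Hence
\begin{equation}\label{eq:lincap}
2I(U;Y)=2h(Y)-p\log(2\pi e)\le\log(2e)+(p-1)\log(1+t/p),
\end{equation}
which gives the second claim.
\end{proof}

So the largest value of $W_n$, over all featureless models satisfying
Assumption~\ref{as:genus}, is determined to within $\log(2e)+\zeta^2$,
uniformly in $n$, $p$ and the number of assets. By concavity and symmetry, the
uniform law maximizes mutual information on the sphere. Thus
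\eqref{eq:lincap} also shows that the right side of Corollary~\ref{cor:cap}
cannot be raised by more than $\frac12\log(2e)<0.85$, for any $t$ and $p$.

\subsection{Genus versus rank}

No other topological invariant gives a much stronger bound. Let
$K\subset\Sp^{N-1}$ be compact and symmetric, with genus exactly $p\ge2$, and
let $\psi:K\to\Sp^{p-1}$ be odd and continuous. For $0<\alpha<1$, the model
\[
K_\alpha=\bigl\{\bigl(\sqrt{1-\alpha^2}\,\psi(u),\ \alpha u\bigr):u\in K\bigr\}
\subset\Sp^{p+N-1}
\]
is the image of $K$ under an odd homeomorphism. A manager who uses only the
first $p$ coordinates faces a subset of the linear model. Hence $K_\alpha$
satisfies both bounds of Theorem~\ref{thm:linear}, with $\zeta^2$ replaced by
$\zeta_\alpha^2=(1-\alpha^2)\zeta^2$. Here $\alpha$ can be as small as we wish.

The same device shows that the rank of a derivative cannot serve as the degrees
of freedom. For $r\ge2$ consider
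\[
K=\bigl\{\bigl(\sqrt{1-\alpha^2}\,v,\ \alpha v'\bigr):
v\in\Sp^1,\ v'\in\Sp^{r-1}\bigr\}.
\]
This is a connected, symmetric, smooth manifold of dimension $r$, and its genus
is two. Estimate $v$ as in Theorem~\ref{thm:linear}, and guess $v'$ uniformly
at random. This estimator stays inside the family. Its expected signal-noise
ratio is the same at every point of $K$, and is at least
\[
\sqrt{1-\alpha^2}\;\frac{\sqrt n\,\zeta_\alpha^2}{\sqrt{4+n\zeta_\alpha^2}},
\]
whatever the value of $r$. In contrast, \eqref{eq:pav} with $p-1=r$ tends to
zero as $r\to\infty$.

\section{Diversification}

Pav observed that enlarging the universe can hurt when $\zeta$ grows more
slowly than $p^{1/4}$. \cite[Section 4]{pav} One might hope to avoid this by
tying the parameters to the expected returns in a nonlinear way. However,
$g(s)\le s$, so under the assumptions of Theorem~\ref{thm:fixed},
\[
V_n\le\frac{\sqrt n\,\zeta^2}{\sqrt{p-1}} .
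\]
Fix $n$, and take any sequence of such models with $p\to\infty$. If
$\zeta=o(p^{1/4})$, then $V_n\to0$. If $\zeta\sim c\,p^{1/4}$, then
$\limsup V_n\le c^2\sqrt n$, and by Theorem~\ref{thm:linear} the linear models
attain this limit. Both the exponent and the constant of the fourth-root law
thus carry over to nonlinear models.

\section{Examples}

\subsection{Threshold rules}

Suppose one asset is held long or short according to the sign of a composite
signal. The model consists of $u_\theta(f)=\operatorname{sign}(\theta^\top f)$
for $\theta\in\Sp^{p-1}$, where $f$ has a density on $\R^p$. The map
$\theta\mapsto u_\theta$ is odd, and it is continuous by dominated convergence.
So Assumption~\ref{as:genus} holds, and $\beta\le\zeta$.

The linear theory does not reach this model. It contains no linear circle,
since the sum of two distinct members vanishes with positive probability. For
standard Gaussian $f$, the squared distance $\|u_\theta-u_{\theta'}\|^2$ is
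$4/\pi$ times the angle between $\theta$ and $\theta'$, so the parametrization
is nowhere differentiable.

Take the values used in \cite[Section 2]{pav}: $p=10$, an annualized $\zeta$ of
$1$, and five years of data, here sampled $252$ times a year. Then
\eqref{eq:pav} equals $0.60$ in annual units. By Theorem~\ref{thm:fixed}, no
estimator guarantees more than $0.66$ over the threshold model. By
Theorem~\ref{thm:cum}, the root mean square of $V_k$ during those five years is
at most $0.46$.

Rules with several thresholds are covered too. Let $f$ be uniform on $[0,1]$,
say the percentile of an indicator. For $\theta\in\Sp^k$, cut $[0,1]$ into
consecutive intervals of lengths $\theta_j^2$, and let $u_\theta$ equal
$\operatorname{sign}\theta_j$ on the $j$th interval. This parametrization,
familiar from the Hobby--Rice theorem, is odd and continuous. \cite{hr} The
long-short rules with at most $k\ge1$ switches therefore obey our bounds with
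$p=k+1$.

\subsection{Clipped characteristics}

Let $N$ assets have fixed characteristics $c_1,\dots,c_N$ which span $\R^p$.
Suppose $\mu$ is a positive multiple of the vector with entries
$\tanh(\theta^\top c_j)$, for some $\theta\in\Sp^{p-1}$. That vector is
nonzero, odd and continuous in $\theta$. So Assumption~\ref{as:genus} holds for
every $\Sigma$, and $\beta=0$. Theorems~\ref{thm:fixed} and~\ref{thm:cum} then
give bounds which do not depend on $N$, on $\Sigma$, or on the characteristics.
The same is true with $\tanh$ replaced by any odd continuous function which
vanishes only at zero.

\section{Discussion}

Theorems~\ref{thm:fixed} and~\ref{thm:cum} bound the worst case over the model.
They do not forbid an estimator from doing well in a particular market, as a
lucky fixed portfolio will. They hold at every point of the model for
estimators whose expected performance is constant over it, which is the role
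played by Directional Independence in \cite{pav}. They also hold for any larger
set of markets, so a large or noncompact family need only contain a model which
satisfies Assumption~\ref{as:genus}.

The upper bounds remain valid when $\Sigma$ is unknown, while the tightness
results use knowledge of $\Sigma$. A particular nonlinear model may be much
harder than its genus indicates. Our results limit only how much easier it can
be.

\subsection{Future work}

\begin{enumerate}
\item Can $\cosh(1/2)$ be replaced by $1$ in Theorem~\ref{thm:fixed}? By
Theorem~\ref{thm:linear} it cannot be replaced by anything smaller than $1$.
\item Is the linear sphere exactly the symmetric set of least channel capacity
among those of genus $p$ in a unit sphere? We have shown this only to within an
additive $0.85$.
\item Long-only families are not closed under change of sign. What should
replace the genus for them?
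\item Can $\beta$ be removed from Theorem~\ref{thm:cum}?
\end{enumerate}

\end{document}
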